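# Exact SimRank Search on Time-Varying Networks at Subquadratic Arithmetic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** SimRank scores two nodes of a directed graph by the similarity of their in-neighbours. We study how to keep the scores of Li et al.'s linear model available while edges are inserted and deleted. Yu, Lin, Zhang and McCann handle an edge update on $n$ nodes in $O(Kn^2)$ worst-case time, where $K$ is the number of terms kept from an infinite series. We remove the truncation and bring the update cost below $n^2$, with scores returned on request. All costs count arithmetic operations.

Our solution has four parts. (1) We recover each exact score from the determinant and one entry of the inverse of a $2n\times2n$ matrix pencil. An edge update changes at most five entries of this pencil. (2) We give a Monte Carlo structure that, on any digraph, performs an edge update or returns the **exact** score of any pair in $O(n^{1.536})$ worst-case operations. Another setting gives $\tilde O(n^2)$ per update and $\tilde O(n)$ per score. With high probability, all answers in a polynomially long sequence are correct. (3) When the table of all $K$-term scores must be stored explicitly, we update it deterministically in $O(n^2\log^{O(1)}K)$ operations for $K\le n^{0.17}$, and in $n^{2+o(1)}$ operations for $K\le\sqrt n$. (4) We show that exact dynamic SimRank is at least as hard as exact dynamic distances in unweighted digraphs. The bound in (2) matches the best bound we know of for that problem.

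## 1 Introduction

SimRank [12] measures the similarity of nodes from link structure alone. Since links change, it is natural to ask how much of an earlier computation can be reused. We work with the model of Li et al. [18] and consider the following problem.

> **Problem** (Exact Dynamic SimRank)
>
> **Given** a digraph $G$ on $n$ nodes, a damping factor $C\in(0,1)$, and an online sequence of edge insertions and deletions.
>
> **Retrieve**, at any time and for any requested pair $(a,b)$, the exact score $[S]_{a,b}$ in the current graph.

The closest work on SimRank is that of Yu, Lin, Zhang and McCann [26]. They express the effect of one edge through a Sylvester equation with a rank-one right-hand side, and sum $K$ terms of its series solution. This costs $O(K(m+|\mathsf{AFF}|))$ for $m$ edges and $|\mathsf{AFF}|$ affected pairs, which is $O(Kn^2)$ in the worst case. Two examples show what an improvement has to overcome.

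**Example 1 (Truncation).** Let two directed paths of length $\ell$ leave a common root and end at $a$ and $b$. Then $[S]_{a,b}=(1-C)C^\ell$, but the first $\ell$ terms of the SimRank series give zero. On a graph with a cycle, the series has infinitely many nonzero terms. ∎

**Example 2 (Explicit tables).** Let $j$ point to $n-2$ leaves, and let $i$ be isolated. Inserting $(i,j)$ raises the score of any two distinct leaves from $C(1-C)$ to $C(1-C^2)$. A subquadratic method therefore cannot store every score explicitly. ∎

General tools do not settle the problem. Dynamic matrix inversion [22, 6, 1] can maintain a $K$-term approximation, with an overhead polynomial in $K$. The exact scores, however, solve a linear system of order $n^2$, which one edge can perturb by rank $\Omega(n)$.

Van den Brand, Karczmarz and Patel [5] recently showed how to query the first $n$ powers of a changing matrix in subquadratic time, provided that it always has a single invariant factor. For distances, random edge weights ensure this. For SimRank the weights are prescribed, and the transition matrix violates the condition as soon as two nodes have no in-neighbours.

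### 1.1 Main Contributions

- We reduce exact SimRank to expanding entries of the inverse of a pencil as power series. (Section 3)
- We show how to double the number of known terms of such an entry, with no assumption on invariant factors. (Section 4)
- We alternate doubling steps with low-rank corrections at $O(\log n)$ time scales. To our knowledge, this gives the first structure with exact scores and subquadratic update and query cost. (Section 5)
- For explicit tables, we reduce the dependence on $K$ from linear to polylogarithmic when $K\le n^{0.17}$, and we handle batches. (Section 6)
- We reduce dynamic distances to exact dynamic SimRank. (Section 7)

| Method | Scores | Worst-case update | One score |
|---|---|---|---|
| Yu et al. [26] | $K$ iterations | $O(Kn^2)$ | $O(1)$ |
| Theorem 1 (Monte Carlo) | exact | $O(n^{1.536})$ | $O(n^{1.536})$ |
| Theorem 1 (Monte Carlo) | exact | $\tilde O(n^2)$ | $\tilde O(n)$ |
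| Theorem 7 | $K\le n^{0.17}$ terms | $O(n^2\log^{O(1)}K)$ | $O(1)$ |

As in [26], an arithmetic operation has unit cost. We do not claim floating-point stability; Remark 1 discusses word operations. Our structures need at least quadratic memory, so they do not replace the column-wise method of [26] on very large sparse graphs.

## 2 SimRank Background

### 2.1 Li et al.'s SimRank model

Self-loops are allowed. Let $[A]_{j,i}=1$ if $(i,j)$ is an edge, and $0$ otherwise. Let $d_j$ be the in-degree of $j$, and put $D=\mathrm{diag}(\max\{d_j,1\})$. The backward transition matrix $Q=D^{-1}A$ is nonnegative with row sums at most one. The SimRank matrix is the unique solution of $S=CQSQ^T+(1-C)I$, namely

$$S=(1-C)\sum_{k\ge0}C^kQ^k(Q^T)^k. \tag{1}$$

Let $S_K$ be the sum of the terms with $k<K$. Each entry of $S-S_K$ lies in $[0,C^K]$.

### 2.2 Algebraic tools

| Symbol | Description |
|---|---|
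| $\tilde O$, $\hat O$ | bounds up to factors $\log^{O(1)}n$ and $n^{o(1)}$, respectively |
| $\mathrm{MM}(p,q,r)$ | cost of a matrix product with these dimensions, in any order |
| $\omega(a,b,c)$ | exponent of $\mathrm{MM}(n^a,n^b,n^c)$, with $\omega=\omega(1,1,1)$ |
| $e_i$ | $i$-th unit vector |
| $[Z]_{I,J}$ | submatrix with rows $I$ and columns $J$ |

We use the following known results.

**(F1)** [24, 2] In characteristic zero, $\omega(1,k,1)=2$ for $k\le\frac12$, and $\omega(1,k,1)\le1+k+\frac1{4k}$ for $k\ge\frac12$.

**(F2)** [7, 25] $\mathrm{MM}(q,q^{0.172},q)=O(q^2\log^{O(1)}q)$. The other orders of the dimensions follow by differentiating the associated trilinear form [3].

**(F3)** [9] For polynomials of degree $O(h)$, multiplication, division, modular inversion and Taylor shift cost $\tilde O(h)$. A sequence satisfying an unknown linear recurrence of order at most $h$ can be extended from $2h$ to $O(h)$ terms at the same cost. A product of polynomial matrices of degree $O(h)$ costs $\tilde O(h)$ times the corresponding scalar matrix product. So does inversion modulo $y^{O(h)}$, if the constant term is invertible.

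**(F4)** [10, Theorem 2.6] Let $(H_k)$ be a linearly recurrent sequence of $s\times s$ matrices. A *left relation* is a polynomial row $\sum_k u_kx^k$ with $\sum_k u_kH_{k+l}=0$ for all $l\ge0$. A *minimal left generator* is a row-reduced basis of these relations. Right generators are defined symmetrically. If both minimal generators have degree at most $h$, a minimal left generator can be computed from $H_0,\dots,H_{2h}$ in $\hat O(s^\omega h)$ operations.

**(F5)** [11] Given an $s\times3s$ polynomial matrix $Z$ and any degree shift, a shift-reduced basis of $\{f:Zf=0\bmod y^{2h-1}\}$ can be computed in $\hat O(s^\omega h)$ operations.

With classical matrix multiplication, (F4) and (F5) cost $\tilde O(s^3h)$.

**(F6)** (Rosenbrock's theorem [21].) Let $p_s\mid\dots\mid p_1$ be monic polynomials of total degree $\nu$. Let $\kappa_1\ge\dots\ge\kappa_s\ge1$ be integers with sum $\nu$ and $\sum_{i\le j}\kappa_i\le\sum_{i\le j}\deg p_i$ for all $j$. Then some controllable pair $(F,Z)$, of sizes $\nu\times\nu$ and $\nu\times s$, has controllability indices $\kappa_i$, and the nontrivial invariant factors of $F$ are the nonconstant $p_i$. In particular, $[Z,FZ,\dots,F^{\kappa_1-1}Z]$ has rank $\nu$.

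## 3 Edge Update via a Matrix Pencil

### 3.1 The main idea

Our main result is the following.

**Theorem 1.** *Let $C\in(0,1)$ and $1\le t\le n$. Any digraph on $n$ nodes can be preprocessed in $\hat O(n^\omega)$ arithmetic operations so that, in the worst case,*

*(i) an edge insertion or deletion costs $\hat O\big(nt+n\,\mathrm{MM}(n,t,t)/t^2\big)$;*

*(ii) the exact score of any pair costs $\tilde O(nt)$.*

*The structure is randomized. For any constant $c$ fixed in advance, all answers in a sequence of $n^c$ operations are correct with probability at least $1-n^{-c}$, even if the operations depend on earlier answers.*

Put $t=n^\tau$. By (F1), $\omega(1,\tau,\tau)\le1+\tau+\tau^2/4$, so the update exponent is at most

$$\max\{1+\tau,\;2-\tau+\tau^2/4\}.$$

At $\tau=4-2\sqrt3$, both terms equal $5-2\sqrt3<1.536$. At $t=1$, the proof gives $\tilde O(n^2)$ per update with classical matrix multiplication alone.

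The proof occupies Sections 3–5. We first show that a score is a residue of a rational function of degree $O(n)$, so that $O(n)$ Taylor coefficients determine it. We then obtain these coefficients in stages, starting from a few coefficients for an old version of the graph. Each stage moves to a more recent version and doubles the number of coefficients. A stage that accounts for $O(s)$ updates handles only $O(n/s)$ coefficients, so it needs only $O(n)$ numbers per node.

### 3.2 Characterizing $S$

Define

$$L(z)=\begin{bmatrix}D-zA&-D^2\\0&zD-CA^T\end{bmatrix},\qquad \chi(z)=\det(D-zA),\qquad \chi^*(z)=z^n\chi(C/z).$$

Then $\chi^*(z)=\det(zD-CA^T)$ and $\det L=\chi\chi^*$.

**Theorem 2.** *The polynomials $\chi$ and $\chi^*$ are coprime, and $L(z)$ is invertible for $C<|z|<1$. For nodes $a,b$, the function $g=\chi\chi^*\,[L^{-1}]_{a,n+b}$ is a polynomial of degree less than $2n$. If $\sum_{k<n}r_kz^k=g\chi^{-1}\bmod\chi^*$, then*

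$$[S]_{a,b}=(1-C)\,r_{n-1}/\chi(0). \tag{2}$$

*Proof.* The eigenvalues $\lambda_i$ of $Q$ have modulus at most one, and

$$\chi=\det D\cdot\prod_i(1-\lambda_iz),\qquad\chi^*=\det D\cdot\prod_i(z-C\lambda_i).$$

So the zeros of $\chi$ lie in $|z|\ge1$ and those of $\chi^*$ lie in $|z|\le C$. This proves the first sentence. The second holds because $g$ is a cofactor of $L$.

On the annulus $C<|z|<1$, the upper right block of $L^{-1}$ is

$$(D-zA)^{-1}D^2(zD-CA^T)^{-1}=(I-zQ)^{-1}(zI-CQ^T)^{-1}=\sum_{k,l\ge0}z^{k-l-1}C^lQ^k(Q^T)^l.$$

By (1), its coefficient of $z^{-1}$ is $S/(1-C)$.

Put $r=\sum_k r_kz^k$. Since $\chi^*$ divides $g-r\chi$, we have $g/(\chi\chi^*)=r/\chi^*+r'/\chi$ for a polynomial $r'$. The second summand is holomorphic in $|z|<1$ and contributes no negative powers. The polynomial $\chi^*$ has degree $n$ and leading coefficient $\chi(0)$. Hence, in $|z|>C$, the coefficient of $z^{-1}$ in $r/\chi^*$ is $r_{n-1}/\chi(0)$. ∎

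**Example 3.** For the single edge $(1,2)$, we have $\chi=1$, $\chi^*=z^2$ and $[L^{-1}]_{2,4}=(1+C)/z$. Thus $r=(1+C)z$ and $[S]_{2,2}=1-C^2$, in agreement with Case (C3) of [26]. ∎

### 3.3 Inserting or deleting an edge $(i,j)$

**Theorem 3.** *Insert the edge $(i,j)$ and put $\sigma=1$, or delete it and put $\sigma=-1$. Let $\delta$ be the resulting change of $[D]_{j,j}$. Then at most five entries of $L$ change, all with both indices in $\{i,j,n+i,n+j\}$. In terms of the old $L$ and $\chi$, the new polynomial is*

$$\tilde\chi=\chi\cdot\big(1+\delta[L^{-1}]_{j,j}-\sigma z[L^{-1}]_{i,j}\big). \tag{3}$$

*Proof.* Only the positions $(j,j)$, $(j,i)$, $(j,n+j)$, $(n+j,n+j)$ and $(n+i,n+j)$ are affected. The block $D-zA$ changes by $e_j(\delta e_j-\sigma ze_i)^T$, so (3) is the matrix determinant lemma. ∎

Put $z_0=(1+C)/2$ and $y=z-z_0$. Both $g$ and $\tilde\chi$ have degree less than $2n$. By (F3), evaluating (2) or (3) therefore costs $\tilde O(n)$ once $\chi$ and at most two entries of $L^{-1}\bmod y^{2n}$ are known. It remains to supply these entries.

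## 4 Doubling the Length of an Expansion

### 4.1 Random probes

Pad $L$ with an identity block so that its order $N<4n$ is a power of two. Write $L=L_0-yL_1$. By Theorem 2, $L_0$ is invertible. With $B=L_0^{-1}$ and $T=BL_1$, we have $L^{-1}=\sum_ky^kT^kB$.

Once and for all, draw $N\times N$ matrices $X,Y$ with independent uniform entries from $\{1,\dots,\rho\}$. We maintain entries of the $2N\times2N$ series

$$\Psi=[I\;\,Y]^T\,L^{-1}\,[I\;\,X].$$

Its upper left block is $L^{-1}$. If $\alpha_a$ and $\beta_b$ denote the columns of $[I\;\,Y]$ and $B[I\;\,X]$, then

$$[\Psi]_{a,b}=\sum_k(\alpha_a^TT^k\beta_b)\,y^k.$$

Fix a power of two $s<N$, and put $h=N/s$. The indices in $P=\{N+1,\dots,N+s\}$ are the *probes*. Let $X_s$ and $Y_s$ consist of the first $s$ columns of $BX$ and $Y$. The coefficients of $[\Psi]_{P,P}$ are $H_k=Y_s^TT^kX_s$. Define the $T$-invariant subspaces

$$\mathcal K=\sum_{k\ge0}\operatorname{im}(T^kX_s),\qquad\mathcal N=\bigcap_{k\ge0}\ker(Y_s^TT^k).$$

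We call $s$ *good* for the graph if the following hold.

- **(G1)** The terms with $k<h$ already span $\mathcal K$.
- **(G2)** The terms with $k<h$ already intersect in $\mathcal N$.
- **(G3)** The whole space is $\mathcal K\oplus\mathcal N$, and the minimal polynomial of $T$ on $\mathcal N$ has degree at most $h$.

**Theorem 4.** *For any fixed graph, $s$ is good with probability at least $1-4N/\rho$.*

(The proof is in Appendix A.1.)

Theorem 4 is a form of the known analysis of block projections [14]. The probes may miss a subspace $\mathcal N$ of large dimension, which is the difficulty caused by many invariant factors. By (G3), however, whatever they miss obeys a short scalar recurrence.

### 4.2 From $4h$ terms to $8h$ terms

**Theorem 5.** *Suppose that $s$ is good. From $[\Psi]_{P,P}\bmod y^{4h}$, one can compute in $\hat O(s^\omega h)$ operations a* core *of $O(1)$ polynomial matrices, of size $s\times s$ and degree $O(h)$, with the following properties.*

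*(i) From $[\Psi]_{a,P}\bmod y^{4h}$ one obtains a row $r_a$, and from $[\Psi]_{P,b}\bmod y^{4h}$ a column $c_b$. Each consists of $s$ polynomials of degree $O(h)$. Each is computed by $O(1)$ multiplications by core matrices, truncations and reversals.*

*(ii) From $r_a$, $c_b$ and $[\Psi]_{a,b}\bmod y^{4h}$ one obtains $[\Psi]_{a,b}\bmod y^{8h}$. This takes one inner product of $r_a$ with the reversal of $c_b$, and $\tilde O(h)$ further operations.*

(The proof is in Appendix A.2.)

The inner product gives the contribution of $\mathcal K$ to the entry. The contribution of $\mathcal N$ is extrapolated separately for each entry, so neither subspace is ever computed.

## 5 Edge Update at Subquadratic Cost

### 5.1 Snapshots and labels

Time $\theta$ is the moment after $\theta$ updates. For $s\in\{1,2,4,\dots,N\}$, a *snapshot* $(s,\theta)$ of *level* $s$ represents $\Psi\bmod y^{8N/s}$ at time $\theta$. It assigns a *label* to each of the $2N$ indices, so that an entry can be evaluated from the labels of its row and column.

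A snapshot of level $N$ stores $\Psi\bmod y^8$ explicitly. Its labels are the indices themselves.

A snapshot $(s,\theta)$ with $s<N$ has a *parent* $(2s,\theta')$ with $0\le\theta-\theta'\le3s$. Let $L'$ and $\Psi'$ refer to time $\theta'$, and put $h=N/s$. The parent represents $\Psi'\bmod y^{4h}$.

By Theorem 3, $L-L'$ is supported on $J\times J$ for a set $J$ of at most $12s$ indices. The block $\Delta=[L-L']_{J,J}$ is read from the list of updates. The Woodbury identity gives

$$\Psi=\Psi'-[\Psi']_{\star,J}\,W\,[\Psi']_{J,\star},\qquad W=\Delta\,\big(I+[\Psi']_{J,J}\Delta\big)^{-1}. \tag{4}$$

The inverse is a power series, because the inverted matrix has determinant $\det L/\det L'$, which is nonzero at $y=0$.

The snapshot stores:

- the parent's labels of the indices in $J\cup P$;
- $[\Psi']_{J\cup P,J\cup P}$ and $W$, modulo $y^{4h}$;
- the core of Theorem 5, whose input is obtained from (4).

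Its label of an index $a$ is the parent's label of $a$, extended by

$$[\Psi']_{a,J}\bmod y^{4h},\qquad W[\Psi']_{J,a}\bmod y^{4h},\qquad r_a,\qquad c_a. \tag{5}$$

The extension consists of $O(sh)=O(N)$ numbers.

**Theorem 6.** *Consider a snapshot of level $s<N$. Suppose that, for it and for each ancestor below level $N$, the level is good for the graph represented.*

*(i) Given the labels of $p$ rows and $p'$ columns, the corresponding block of $\Psi\bmod y^{8h}$ can be computed at cost*

$$\tilde O\Big(\sum_{s'\ge s}\frac N{s'}\,\mathrm{MM}(p,s',p')\Big),$$

*where $s'$ ranges over levels. In particular, one entry costs $\tilde O(N)$.*

*(ii) Given the parent's labels of $p$ indices, their labels in this snapshot cost $\tilde O(h\,\mathrm{MM}(p,s,s))$.*

*(iii) Given the parent's labels of $J\cup P$, the remaining stored data cost $\hat O(s^\omega h)$.*

*Proof.* (i) We use induction from level $N$, where entries are looked up. First evaluate the block in the parent. Subtracting the products of the first two components of (5) gives the block of $\Psi\bmod y^{4h}$, by (4). Theorem 5(ii) then extends it to $8h$ terms.

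The work at this level is two polynomial matrix products of dimensions $p,O(s),p'$ and degree $O(h)$, plus $\tilde O(h)$ per entry. By (F3), this is $\tilde O(h\,\mathrm{MM}(p,s,p'))$.

(ii) Apply (i) in the parent to the two blocks between the $p$ indices and $J\cup P$. Splitting the inner dimension gives

$$\frac N{s'}\,\mathrm{MM}(p,s',s)=O\big(h\,\mathrm{MM}(p,s,s)\big)\qquad(s'\ge s),$$

and there are $O(\log N)$ levels. Next, (4) gives $[\Psi]_{a,P}$ and $[\Psi]_{P,a}$ modulo $y^{4h}$, and Theorem 5(i) gives $r_a$ and $c_a$. For all $p$ indices together, these steps and the multiplication by $W$ are $O(1)$ products of dimensions $p,O(s),O(s)$ and degree $O(h)$.

(iii) Evaluate $[\Psi']_{J\cup P,J\cup P}$ as in (ii), with $p=O(s)$. Compute $W$ and $[\Psi]_{P,P}$ by (F3) and (4). Then apply Theorem 5. ∎

### 5.2 Exact-SR Algorithm

A snapshot of level $s\ge t$ is *eager*: it also stores the labels of all $2N$ indices. A snapshot of level $s<t$ is *lazy*: its labels are computed on demand, starting from its nearest eager ancestor. By Theorem 6(ii), the labels of $p$ indices in a lazy snapshot cost

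$$\tilde O\Big(\sum_{s'<t}\frac N{s'}\cdot p\,s'^2\Big)=\tilde O(pNt). \tag{6}$$

We create a snapshot $(s,\theta)$ for each multiple $\theta$ of $s$. For $s<N$, its parent is $(2s,\theta')$, where $\theta'$ is the largest nonnegative multiple of $2s$ with $\theta'+2s\le\theta$. If there is none, we take $\theta'=0$. In both cases $\theta-\theta'\le3s$. A finished snapshot is never modified.

> **Algorithm 1: Exact-SR**
>
> *Preprocess.* Draw $X$ and $Y$, compute $\chi$, and build $(N,0),(N/2,0),\dots,(1,0)$.
>
> *Update number $\theta$.*
> 1. Evaluate two entries in $(1,\theta-1)$ and update $\chi$ by (3).
> 2. For each level $s\ge2$, perform a $1/s$ fraction of the construction of $(s,\theta_s)$, where $\theta_s$ is the largest multiple of $s$ less than $\theta$.
> 3. Build $(1,\theta)$.
>
> *Query $(a,b)$ at time $\theta$.* Obtain the labels of $a$ and $n+b$ in $(1,\theta)$, evaluate $[\Psi]_{a,n+b}$, and return (2).

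The following analysis proves Theorem 1.

**Correctness.** A snapshot $(2s,\theta')$ with $\theta'>0$ is finished in Step 2 of update $\theta'+2s$. So every parent is ready before its child is begun. Level 1 supplies $8N\ge2n$ coefficients. If all levels below $N$ are good for all graphs that occur, Theorems 2, 3 and 6 show that all answers are exact.

For a fixed sequence of $n^c$ operations, Theorem 4 bounds the failure probability by $4N(n^c+1)\log_2N/\rho$. A polynomially large $\rho$ makes this at most $n^{-c}$.

For an adaptive user, fix the user's own randomness, and consider the sequence produced when all answers are correct. This sequence is independent of $X$ and $Y$. If the probes are good for it, then by induction the actual interaction follows it. The same probability bound therefore holds. The cost bounds hold even for bad probes, since a subroutine can be stopped when it fails or exceeds its budget.

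**Complexity.** By (6) and Theorem 6(i), a query costs $\tilde O(Nt)$. So does Step 1.

Building a lazy snapshot requires $O(s)$ labels in its parent, followed by Theorem 6(iii). This costs $\hat O(sNt+s^2N)$. Spread over $s$ updates, it is $\hat O(Nt)$ per update.

An eager snapshot below level $N$ has an eager parent, so it costs $\hat O((N/s)\mathrm{MM}(N,s,s))$ by Theorem 6(ii) and (iii). The same expression covers level $N$, which needs one inversion and $O(1)$ products. Splitting two dimensions gives $\mathrm{MM}(N,s,s)=O((s/t)^2\,\mathrm{MM}(N,t,t))$. The cost per update is therefore

$$\hat O\big(N\,\mathrm{MM}(N,s,s)/s^2\big)\le\hat O\big(N\,\mathrm{MM}(N,t,t)/t^2\big).$$

Summing over the $O(\log N)$ levels proves the update bound. For $t=1$ and classical multiplication, each level costs $\tilde O(N^2)$ per update.

In preprocessing, $\chi$ is obtained from the characteristic polynomial of $Q$ in $\hat O(n^\omega)$ operations [16]. The snapshots need $O(\log^2N)$ applications of Theorem 6(ii) and (iii), with $p\le2N$. Each costs $\hat O(N^2s^{\omega-2})\le\hat O(N^\omega)$.

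Finally, the ancestor of $(s,\theta)$ at level $s'$ has time at least $\theta-3s'$. So only $O(1)$ snapshots per level need to be kept, and the finished ones occupy $\tilde O(n^2)$ numbers. ∎

**Remark 1 (Word operations).** Exact scores can be rationals of polynomial bit length, so Theorem 1 is not a bound on the time to print them. It does bound the time to compute their residues. Let $C$ be a fixed rational. For each graph, $\det D$, $\det L_0$ and the resultant of $\chi$ and $\chi^*$ are nonzero rationals of polynomial bit length. With high probability, a random prime of $O(\log n)$ bits that exceeds $\rho$ divides none of their numerators or denominators throughout the sequence. Identities (2) and (3) then hold modulo this prime. The arguments of Sections 4 and 5 apply in the prime field, and any fixed rational multiplication scheme reduces modulo a large prime. Hence the exact scores modulo this prime can be maintained with $O(n^{1.536})$ word operations per update and query.

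### 5.3 Edge update with node insertions

By (1), adding an isolated node changes no existing score. If $n$ bounds the eventual number of nodes, we keep the unused nodes isolated. The three cases of [26] in which an edge brings one or two new nodes are then ordinary insertions, and Theorem 1 applies.

## 6 Batch Updates of an Explicit Table

We now return to the setting of [26], where all $n^2$ scores are stored. Summing the outer products of [26] by one rectangular product is not enough for a better bound, because generating their factors takes $K$ successive matrix–vector products. We avoid this by maintaining repeated squares of $Q$, as in [19], and using them to generate many vectors at once, as in [16].

We take $K\ge2$ to be a power of two. Rounding $K$ up only improves the accuracy.

**Theorem 7.** *The matrix $S_K$ can be maintained explicitly and deterministically so that a batch of edge updates with $p$ distinct sinks costs $O(\mathrm{MM}(n,pK,n)\log K)$ operations, besides reading the batch. This is $O(n^2\log^{O(1)}(pK))$ for $pK\le n^{0.17}$, and $n^{2+o(1)}$ for $pK\le\sqrt n$.*

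*Proof.* Tildes denote new values. Only $p$ rows of $Q$ change, so $\tilde Q=Q+UV^T$, where $U$ consists of $p$ unit columns. Put

$$W_l=QS_lV+\tfrac12U(V^TS_lV).$$

Then $\tilde QS_l\tilde Q^T-QS_lQ^T=UW_l^T+W_lU^T$. Since $S_0=0$ and $S_{l+1}=CQS_lQ^T+(1-C)I$, we get

$$\tilde S_{l+1}-S_{l+1}=C\tilde Q(\tilde S_l-S_l)\tilde Q^T+C(UW_l^T+W_lU^T).$$

Unrolling gives a finite analogue of the update formula of [26]:

$$\tilde S_K-S_K=M+M^T,\qquad M=\sum_{k<K}C^{k+1}(\tilde Q^kU)(\tilde Q^kW_{K-1-k})^T. \tag{7}$$

Besides $S_K$, we store $Q,Q^2,Q^4,\dots,Q^{K/2}$. Given any $n\times p$ blocks $Z_0,\dots,Z_{K-1}$, we can then compute all $Q^kZ_k$ as follows. For each bit position $e$, multiply $Q^{2^e}$ by the concatenation of the blocks whose index has that bit set, and replace those blocks by the results. Call this a *sweep*. It uses $\log_2K$ products of dimensions at most $n,n,pK$, and it works equally for $Q^T$.

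An update has three steps.

1. Two sweeps give all $(Q^T)^kV$ and then all $Q^k(Q^T)^kV$. Weighted prefix sums give all $S_lV$. Two more products give all $W_l$.

2. For $q=1,2,4,\dots,K/2$ in turn, the blocks $\tilde Q^kU$ with $k<q$ are known. One product evaluates the telescoping sum
$$\tilde Q^q=Q^q+\sum_{k<q}(\tilde Q^kU)(V^TQ^{q-1-k}).$$
A second product, with $\tilde Q^q$, gives the blocks $\tilde Q^kU$ with $q\le k<2q$.

3. A sweep with the new powers gives all $\tilde Q^kW_{K-1-k}$. One product evaluates (7).

Altogether there are $O(\log K)$ products of the stated size. For $pK\le\sqrt n$, apply (F1). For $pK\le n^{0.17}$, split both dimensions $n$ into pieces of length $\lceil(pK)^{1/0.17}\rceil$ and apply (F2) to each pair of pieces. ∎

The table always equals $S_K$ for the current graph. Its error thus stays at most $C^K$ after any number of updates. By Example 2, the factor $n^2$ is necessary.

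## 7 Hardness of Exact Search

**Theorem 8.** *Suppose that exact dynamic SimRank on $2n+1$ nodes has update cost $u$ and query cost $q$. Then, in the same cost model, exact distances in an unweighted digraph on $n$ nodes can be maintained with update cost $O(u)$ and query cost $O(u+q\log n)$.*

*Proof.* Add a self-loop to each node of the given digraph. Add a disjoint path $v_0\to v_1\to\dots\to v_n$ without loops. Edge updates are passed on unchanged.

To find $\mathrm{dist}(x,a)$, insert $(v_0,x)$. By (1), $[S]_{a,v_k}>0$ exactly when some node has walks of equal length to $a$ and to $v_k$. That node can only be $v_0$, and the length must be $k$. Because of the loops, such a walk to $a$ exists exactly when $\mathrm{dist}(x,a)\le k-1$. Binary search over $k$ finds the distance or shows that it is infinite. Finally, delete $(v_0,x)$. ∎

The fastest distance structure that we know of [5, Theorem 1.1] has update cost $\tilde O(nt+n\,\mathrm{MM}(n,t,t)/t^2)$ and query cost $\tilde O(nt)$. This is the trade-off of Theorem 1. Lowering our balanced exponent would therefore lower theirs as well.

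## 8 Related Work

### 8.1 Incremental SimRank

Li et al. [18] update a low-rank factorization of $Q$. Yu et al. [26] showed that this can lose information even when the factorization is lossless, and replaced it with the rank-one Sylvester equation. Yu and Wang [27] developed a further incremental scheme for CoSimRank, which equals $S/(1-C)$. The update identities of [26, 27] are exact as infinite series, and the algorithms evaluate finitely many terms. TSF [23] and READS [13] maintain random walks and estimate scores in the model of Jeh and Widom, which we do not treat. Kressner, Massei and Robol [17] approximate low-rank updates of general linear matrix equations by Krylov methods.

### 8.2 Dynamic linear algebra

Delaying Woodbury corrections and applying them in batches is the basis of dynamic matrix inversion [22, 6]; see [1] for recent bounds. When a small $K$ suffices, that approach can be faster than Theorem 1, but it yields approximate scores.

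Frandsen and Sankowski [8] update a Frobenius form with $k$ invariant factors in $\tilde O(kn^2)$ operations. For $k=1$, Karczmarz and Sankowski [15] also maintain the change of basis, and [5] reaches subquadratic cost. The balance between lazy work and rectangular products in Section 5 is the same as in [5]. Our structure maintains no normal form and has no restriction on $k$.

Several other ingredients are classical. Contour integrals for Sylvester equations appear in [20]. Block projections and their generators are analysed in [14, 10]. Rebuilding at geometrically spaced intervals follows [4], and spreading each rebuild over later updates is standard. Our additions are the entrywise doubling step of Theorem 5, its alternation with (4), and their use for SimRank.

## 9 Conclusions

Exact scores in Li et al.'s model can be maintained on every digraph, with high probability, using $O(n^{1.536})$ arithmetic operations per edge update and per pair query. This removes both the truncation and the quadratic update cost of [26], at the price of computing scores on request. If all $K$-term scores must be stored, the factor $K$ of [26] becomes polylogarithmic for $K\le n^{0.17}$. We leave open whether the exact structure has a numerically stable counterpart, and whether similar bounds hold for the model of Jeh and Widom.

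## Appendix A Proofs of Theorems

### A.1 Proof of Theorem 4

Let $\mathbb F$ be the ground field, and view $\mathbb F^N$ as an $\mathbb F[x]$-module on which $x$ acts as $T$. Let $p_1,\dots,p_N$ be its invariant factors, padded with ones, with $p_{i+1}\mid p_i$. Write $\mathbb F^N=\mathcal V_1\oplus\mathcal V_2$, where $\mathcal V_1$ is the sum of the first $s$ cyclic summands. Its dimension $\nu=\sum_{i\le s}\deg p_i$ satisfies $s\le\nu\le N$.

A submodule with $s$ generators has at most $s$ nontrivial invariant factors, and its $i$-th one divides $p_i$. Hence $\dim\mathcal K\le\nu$, with equality only if $\mathcal K\cong\mathcal V_1$. Since $T^T$ is similar to $T$, the same argument gives $\operatorname{codim}\mathcal N\le\nu$.

Consider the three matrices

$$[X_s,\dots,T^{h-1}X_s],\qquad[Y_s,\dots,(T^T)^{h-1}Y_s],\qquad(H_{k+l})_{0\le k,l<N}.$$

We claim that each has rank $\nu$ for some choice of $X_s,Y_s$.

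For the first, apply (F6) with every $\kappa_i$ equal to $\lceil\nu/s\rceil$ or $\lfloor\nu/s\rfloor$. This partition of $\nu$ is dominated by every partition with at most $s$ parts, and $\kappa_1\le h$. The resulting $F$ is similar to $T|_{\mathcal V_1}$, so $Z$ can be carried into $\mathcal V_1$. The second matrix is handled in the same way, using $T^T$.

The third has rank $\dim\mathcal K-\dim(\mathcal K\cap\mathcal N)$. Choose $X_s$ to generate $\mathcal V_1$. Choose $Y_s$ to generate, under $T^T$, the annihilator of $\mathcal V_2$; this is possible because the annihilator is the dual of $\mathcal V_1$. Then $\mathcal K=\mathcal V_1$ and $\mathcal N=\mathcal V_2$, which proves the claim.

Since $B$ is invertible, each of the three matrices has a $\nu\times\nu$ minor that is a nonzero polynomial in the entries of $X$ and $Y$. The product of these minors has degree at most $4\nu$. By the Schwartz–Zippel lemma, it vanishes with probability at most $4N/\rho$.

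Suppose that it does not vanish. The first two minors give $\dim\mathcal K=\operatorname{codim}\mathcal N=\nu$, together with (G1) and (G2). The third gives $\mathcal K\cap\mathcal N=0$, so $\mathbb F^N=\mathcal K\oplus\mathcal N$. As $\mathcal K\cong\mathcal V_1$, uniqueness of elementary divisors gives $\mathcal N\cong\mathcal V_2$. The minimal polynomial on $\mathcal N$ is thus $p_{s+1}$, whose degree is at most $N/(s+1)<h$. This proves (G3). ∎

### A.2 Proof of Theorem 5

For a vector $w$ and a polynomial column $c=\sum_lc_lx^l$, put

$$\phi(w)=\sum_{k\ge0}Y_s^TT^kw\,x^{-k-1},\qquad H=\sum_{k\ge0}H_kx^{-k-1},\qquad\langle c\rangle=\sum_lT^lX_sc_l.$$

Write $\equiv$ when two expressions differ by a polynomial in $x$. Then $\ker\phi=\mathcal N$ and $Hc\equiv\phi(\langle c\rangle)$.

**Step 1: a block Hankel solver.** Given the first $h$ coefficients of $\phi(w)$, consider the system

$$\sum_{l<h}H_{k+l}\,c_l=Y_s^TT^kw\qquad(0\le k<h). \tag{8}$$

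It is solvable by (G1) and (G3). By (G2), every solution satisfies $w-\langle c\rangle\in\mathcal N$.

We can solve $s$ such systems together in $\hat O(s^\omega h)$ operations. Collect their right-hand sides as the coefficients of an $s\times s$ matrix $\Theta(y)$ of degree less than $h$. Put $\bar H=\sum_{k<2h-1}H_ky^k$ and $\bar c=\sum_{l<h}c_ly^{h-1-l}$. For a constant vector $\mu$, the column $c$ solves (8) with right-hand side $\Theta\mu$ exactly when

$$\bar H\bar c-v-y^{h-1}\Theta\mu=0\bmod y^{2h-1}$$

for some $v$ of degree at most $h-2$.

Give the three blocks of $(\bar c,v,\mu)$ the shifts $0$, $1$ and $h-1$. The degree restrictions then say exactly that the shifted degree is at most $h-1$. Compute a shift-reduced basis by (F5).

By the predictable degree property, each admissible triple is a combination of basis vectors of shifted degree at most $h-1$. A basis vector with a nonzero $\mu$-part can occur in it only with a constant multiplier. Every $\mu$ is attained, so the $\mu$-parts of these basis vectors span $\mathbb F^s$. Linear algebra on a constant matrix of order $O(s)$ now finds combinations with $\mu=e_1,\dots,e_s$. One polynomial matrix product gives the $s$ solutions.

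**Step 2: the row $r_a$.** Apply Step 1 to the columns of $T^hX_s$. The right-hand sides are $H_h,\dots,H_{2h-1}$. We obtain matrices $\Gamma_l$ such that the columns of $T^hX_s-\sum_{l<h}T^lX_s\Gamma_l$ lie in $\mathcal K\cap\mathcal N=0$. Thus

$$T^hX_s=\sum_{l<h}T^lX_s\Gamma_l. \tag{9}$$

Put $\Pi(y)=I-\sum_{l<h}\Gamma_ly^{h-l}$. By (9), $[\Psi]_{a,P}\,\Pi$ is a polynomial of degree less than $h$. It is therefore determined by the first $h$ terms of $[\Psi]_{a,P}$. Multiplying it by $\Pi^{-1}\bmod y^{10h}$ gives

$$r_a=\sum_{k<10h}r_{a,k}\,y^k,\qquad r_{a,k}=\alpha_a^TT^kX_s.$$

**Step 3: the column $c_b$.** For any polynomial row $u$, the functional $\sum_ku_kY_s^TT^k$ vanishes on $\mathcal N$. It vanishes on $\mathcal K$ exactly when $u$ is a left relation of $(H_k)$. By (G3), the left relations are therefore the kernel of $u\mapsto\sum_ku_kY_s^TT^k$. The image of this map has dimension $\nu=\operatorname{codim}\mathcal N$. Consequently, a minimal left generator $R(x)$ has $\deg\det R=\nu$, and $R\,\phi(w)$ is a polynomial for every $w$.

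By (G2), the rows of $Y_s^TT^h$ are combinations of the rows of $Y_s^TT^k$ with $k<h$. This gives a monic matrix of left relations of degree $h$. Equation (9) gives one on the right. Both minimal generators thus have degree at most $h$, and (F4) computes $R$ from $2h+1\le4h$ terms.

Let $\mathcal F$ be the space of strictly proper rational columns $f$ for which $Rf$ is a polynomial. The map $f\mapsto Rf$ identifies $\mathcal F$ with $\mathbb F[x]^s/R\,\mathbb F[x]^s$, so $\dim\mathcal F=\nu$. The image of $\phi$ lies in $\mathcal F$ and also has dimension $\nu$. Hence the two spaces are equal.

In particular, the strictly proper part of each column of $R^{-1}$ has the form $\phi(w)$. Its first $h$ coefficients are found by (F3), since a row-reduced matrix is a diagonal matrix of powers of $x$ times a polynomial matrix in $1/x$ with invertible constant term. Step 1 now gives a matrix $F(x)$ of degree less than $h$ with

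$$HF\equiv R^{-1}.$$

Define $c_b=F\cdot\big(R\,\phi(\beta_b)\big)$. The polynomial $R\,\phi(\beta_b)$ has degree less than $h$. It depends only on the first $h$ coefficients of $\phi(\beta_b)$, which are those of $[\Psi]_{P,b}$. So $c_b$ is computed as claimed and has degree less than $2h$. Moreover,

$$\phi(\langle c_b\rangle)\equiv HF\,R\,\phi(\beta_b)\equiv\phi(\beta_b).$$

Both ends are strictly proper, so they are equal. Hence $w_b=\beta_b-\langle c_b\rangle$ lies in $\mathcal N$.

The core consists of $\Pi$, $\Pi^{-1}\bmod y^{10h}$, $R$ and $F$. Each costs $\hat O(s^\omega h)$. This proves (i).

**Step 4: doubling.** Write $c_b=\sum_lc_{b,l}x^l$. For $k<8h$,

$$\alpha_a^TT^k\beta_b=\sum_{l<2h}r_{a,k+l}\,c_{b,l}+\alpha_a^TT^kw_b.$$

The sums on the right, for all $k<8h$, are coefficients of the inner product of $r_a$ with the reversal of $c_b$. The left side is known for $k<4h$, so subtraction gives the first $4h$ terms of the sequence $\alpha_a^TT^kw_b$. By (G3), this sequence satisfies a linear recurrence of order at most $h$. By (F3), it can be extended to $8h$ terms in $\tilde O(h)$ operations. Adding back the sums proves (ii). ∎
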